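\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sm}{\mathcal{S}}
\DeclareMathOperator{\rk}{rk}

\title{Instance-Optimal Private Estimation of All Quantiles\\ in the Presence of Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantile estimation under $\epsilon$-differential privacy, with no regularity assumption on the data. Lalanne et al.\ proved that a jittered version of JointExp reaches any fixed precision on mixtures of a continuous density and finitely many atoms. We give a near-linear time algorithm, \emph{TrimTree}, which releases all quantiles at once. The error on each quantile is bounded by its own smooth sensitivity, with smoothing rate $(2-o(1))\epsilon$ and a window enlarged by polylogarithmically many ranks. The rate $2\epsilon$ is optimal even when a single quantile is released. As a consequence, one estimator, with no distribution-dependent tuning, is consistent for every distribution, has the limit laws of the empirical quantiles, and locates every atom of mass $w$ with the optimal error $e^{-(1+o(1))n\epsilon w}$. We also give an exact polynomial-time sampler for the inverse sensitivity mechanism smoothed in sup norm. We show that this mechanism and jittered JointExp can both lose a factor $4m$ in the exponent on $m$ quantiles, however they are tuned.
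\end{abstract}

\section{Introduction}

Statistics published from personal records can reveal the records themselves. Differential privacy (DP) \cite{DMNS} limits this risk by requiring that no single record has much influence on the law of the output. Its cost in accuracy depends on the data. When many individuals report nearly the same value, that value can be published very precisely, and a good algorithm should take advantage of this without being told.

This paper treats the case of \emph{quantiles}. For a real random variable with distribution function $F$, the quantile of order $p\in(0,1)$ is
\[
F^{-1}(p)=\inf\{x\in\mathbb{R}: F(x)\geq p\}\;.
\]
Its usual estimator from $n$ observations is the order statistic $X_{(\lceil np\rceil)}$. Incomes, durations and censored measurements typically mix smooth parts, sharp peaks and atoms, so the attainable precision varies greatly from one quantile to the next.

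For one quantile, data-dependent accuracy goes back to the \emph{smooth sensitivity} of Nissim, Raskhodnikova and Smith \cite{NRS}. Their noise scales with the spread of the data around the quantile, and a point $t$ ranks away is discounted by $e^{-\sigma t}$. With heavy-tailed noise, pure DP holds when the smoothing rate $\sigma$ is a small enough multiple of $\epsilon$. Later work used the exponential mechanism \cite{Smith} and inverse sensitivity \cite{AD1,AD2}, and optimal statistical rates are known when the density is bounded below near the quantile \cite{TVZ,RD}. Applying these methods to $m$ quantiles divides the budget by $m$. In particular, $\sigma$ drops to $O(\epsilon/m)$.

Several algorithms are designed for many quantiles, beginning with JointExp \cite{GJK}. If the range of the data is $D$ times their minimal spacing, the recursive method of Kaplan, Schnapp and Stemmer \cite{KSS} has rank error $O(\log D\log^2m/\epsilon)$; its statistical properties are studied in \cite{LGG}. Imola et al.\ \cite{Imola} obtain $O((\log D+\log^2m)/\epsilon)$ for well-separated orders. On a grid of size $D$, Dwork et al.\ \cite{DNRR} answer all threshold queries with error of order $(\log D+\log^2n)/\epsilon$. These guarantees involve one resolution $1/D$ for the whole dataset. A resolution fine enough to locate an atom with exponential precision makes the rank error bound linear in $n$ everywhere else.

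Atoms are the subject of the work of Lalanne, Gastaud, Grislain, Garivier and Gribonval \cite{L}, which is our starting point. They compute the inverse sensitivity of $m$ quantiles at almost every output \cite[Theorem~1]{L}, show that JointExp is inconsistent on isolated atoms, and repair it by jittering the data. Their guarantee for the resulting algorithm, HSJointExp, concerns mixtures of finitely many atoms and a continuous density whose zero set is a finite union of intervals. For almost every vector of orders and every fixed precision, a noise level adapted to that precision succeeds with probability tending to one \cite[Theorem~7]{L}. They leave open the implementation of the smoothed inverse sensitivity mechanism and the design of a locally optimal mechanism for several quantiles.

\subsection{Contributions and organization of the paper}

Section~\ref{sec:background} fixes the notation. In Section~\ref{sec:IS} we extend \cite[Theorem~1]{L} to every output and every sup-norm smoothing radius, and deduce an exact sampler. Section~\ref{sec:failure} shows that neither this smoothing nor jittering gives the right rate on atoms.

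Section~\ref{sec:main} contains our main result, Theorem~\ref{thm:main}. With high probability, and simultaneously for all ranks $k$, TrimTree satisfies
\[
|\hat X_k-X_{(k)}|\leq 2\max_{t\geq0}\;e^{-2\epsilon' t}\big(X_{(k+R+t)}-X_{(k-R-t)}\big)\;,
\]
where $\epsilon'$ is as close to $\epsilon$ as we wish and $R$ is of order $\log^2n/\epsilon$. No resolution or spacing appears, and the smoothing rate does not depend on the number of quantiles. To our knowledge, no such simultaneous bound was known with a rate of order $\epsilon$. Theorem~\ref{thm:stat} then strengthens \cite[Theorem~7]{L}: it removes the assumptions on the distribution and the tuning, and it gives rates. Theorem~\ref{thm:lower} shows that the rate $2\epsilon$ and the exponent at atoms cannot be improved.

TrimTree builds on earlier ideas. The plan of partitioning privately and then counting with the binary tree mechanism \cite{DNPR,CSS} is from \cite{DNRR}. The partition is closest to PrivTree \cite{ZXX}, from which we take the penalty per level, the floor on the splitting probability, and the summation of privacy losses along a branch. We control the range of the privacy loss rather than its absolute value, in the spirit of \cite{DR}. Randomly shifted grids are standard \cite{Arora}, and extreme points are also discarded in recursive interior point algorithms \cite{CLNSS}. What is new is the score of a node, in which each split is paid for by the outermost remaining ranks, together with a splitting rule that wastes almost none of the budget.

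\section{Background}\label{sec:background}

A dataset $\X$ is a multiset of $n$ points of $[0,1]$, with order statistics $X_{(1)}\leq\dots\leq X_{(n)}$. We set $X_{(i)}=0$ for $i\leq0$ and $X_{(i)}=1$ for $i>n$. The distance $d(\X,\Y)$ is the number of points of $\X$ that must be replaced to obtain $\Y$. Logarithms are natural, and running times count operations on real numbers.

\subsection{Differential privacy}

An algorithm $\mathcal{A}$ is $\epsilon$-DP if, for all datasets $\X,\Y$ and all measurable sets $S$,
\begin{equation}\label{eq:dp}
\P(\mathcal{A}(\Y)\in S)\leq e^{\epsilon d(\X,\Y)}\,\P(\mathcal{A}(\X)\in S)\;.
\end{equation}
It suffices to check this when $d(\X,\Y)=1$. Budgets add up under adaptive composition. Adding independent Laplace noises of scale $\Delta/\epsilon$ to a vector of $\ell_1$-sensitivity $\Delta$ is $\epsilon$-DP \cite{DMNS}. For a utility $u$ of sensitivity $1$, so is the exponential mechanism \cite{MT}, whose output has density proportional to $e^{\epsilon u(\X,\cdot)/2}$.

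\subsection{Smooth sensitivity and inverse sensitivity}

For $1\leq k\leq n$, a real $\sigma>0$ and integers $t,R\geq0$, let
\[
\omega_k(\X,t)=X_{(k+t)}-X_{(k-t)}\;,\qquad
\Sm_k^{\sigma,R}(\X)=\max_{t\geq0}\;e^{-\sigma t}\,\omega_k(\X,R+t)\;.
\]
Note that $\omega_k(\X,t)=1$ for $t\geq n$. The $\sigma$-smooth sensitivity of $X_{(k)}$ is \cite{NRS}
\[
\max_{t\geq0}\;e^{-\sigma t}\max_{0\leq j\leq t+1}\big(X_{(k+j)}-X_{(k+j-t-1)}\big)\;,
\]
which lies between $\frac12\Sm_k^{\sigma,1}(\X)$ and $\Sm_k^{\sigma,1}(\X)$.

Let $0<p_1<\dots<p_m<1$ be orders whose ranks $k_j=\lceil np_j\rceil$ are distinct. Let $\mathcal{Q}(\X)=(X_{(k_1)},\dots,X_{(k_m)})$, and let $O$ be the set of nondecreasing vectors of $[0,1]^m$. The inverse sensitivity mechanism with smoothing radius $\rho\geq0$ \cite{AD1,AD2} is the exponential mechanism on $O$ with utility
\[
u^\rho_{\mathrm{IS}}(\X,\q)=-\min\{d(\X,\Y):\|\mathcal{Q}(\Y)-\q\|_\infty\leq\rho\}\;.
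\]

\subsection{JointExp and HSJointExp}

JointExp \cite{GJK} is the exponential mechanism on $O$ with utility
\[
u_{\mathrm{JE}}(\X,\q)=-\frac12\sum_{j=1}^{m+1}\big|n(p_j-p_{j-1})-\#\{i:q_{j-1}<X_i\leq q_j\}\big|\;,
\]
where $p_0=0$, $p_{m+1}=1$, and $q_0,q_{m+1}$ are the ends of the domain. HSJointExp \cite{L} adds independent uniform noises on $[-\alpha,\alpha]$ to the data and runs JointExp on $[-\alpha,1+\alpha]$.

\section{Smoothed inverse sensitivity is tractable}\label{sec:IS}

The formula of \cite[Theorem~1]{L} requires $\rho=0$ and a candidate $\q$ whose coordinates are distinct from each other and from the data. Smoothing involves the excluded candidates. A matching argument treats all cases together.

\begin{theorem}\label{thm:IS}
Let $\X$ be any dataset, $\q\in O$ and $\rho\geq0$. For $1\leq j\leq m$, let
\[
A_j=\#\{i:X_i<q_j-\rho\}-k_j+1\;,\qquad B_j=\#\{i:X_i\leq q_j+\rho\}-k_j\;,
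\]
and let $A_{m+1}=B_{m+1}=0$. Define $h_0=0$ and $h_j=\min\{\max(h_{j-1},A_j),B_j\}$. Then
\[
-u^\rho_{\mathrm{IS}}(\X,\q)=\sum_{j=1}^{m+1}\big(\max(h_{j-1},A_j)-B_j\big)_+\;.
\]
\end{theorem}

The proof is given in Appendix~\ref{pf:IS}. Each term depends on the earlier coordinates only through one integer, which allows dynamic programming (Appendix~\ref{app:sampling}).

\begin{corollary}\label{cor:sampling}
For every $\rho\geq0$, the exponential mechanism with utility $u^\rho_{\mathrm{IS}}$ can be sampled exactly in $O(m^2n^2)$ operations.
\end{corollary}

\begin{remark}
We smooth in the sup norm, which is the norm of the consistency theorems of \cite{L}. The appendix of \cite{L} describes smoothing with Euclidean balls. We do not give a sampler for that variant, but the negative result below covers it.
\end{remark}

\section{Smoothing and jittering are suboptimal on atomic distributions}\label{sec:failure}

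With either utility, moving all $m$ estimates just past their atoms costs no more than moving one of them. It gains volume, however, in $m$ dimensions.

\begin{proposition}\label{prop:failure}
Fix $m\geq1$ and $\epsilon>0$. Let $w=1/(2m)$ and $p_j=\theta_j=(j-\frac12)/m$. Draw the data i.i.d.\ from $\frac12\mathrm{Unif}[0,1]+w\sum_{j}\delta_{\theta_j}$, so that $F^{-1}(p_j)=\theta_j$. Let $\hat\q$ be the output of HSJointExp with any noise levels $\alpha_n\geq0$, or of the inverse sensitivity mechanism with any smoothing radii $\alpha_n\geq0$, in sup norm or Euclidean norm. Then, for every $\tau>\epsilon w/(4m)$,
\[
\P\big(\|\hat\q-\boldsymbol\theta\|_\infty\leq e^{-n\tau}\big)\longrightarrow0\;.
\]
\end{proposition}

The proof is given in Appendix~\ref{pf:failure}. The next section attains the exponent $\epsilon w$, so the gap cannot be closed by a finer analysis of these mechanisms.

\section{Trimming, with guarantees}\label{sec:main}

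\subsection{Introducing the TrimTree algorithm}

The algorithm has one parameter $\eta\in(0,1]$, which can be taken equal to $1/\log n$ whatever the data. Set
\[
\gamma=\frac{\epsilon}{1+2\eta}\;,\qquad \epsilon'=\frac{\gamma}{1+\eta}\geq(1-3\eta)\epsilon\;,\qquad c=(1+\eta)\log2\;,\qquad \kappa=\frac{c}{2\gamma}=\frac{\log 2}{2\epsilon'}\;,
\]
\[
\varphi(v)=\min(1,e^{-\eta v})\;,\qquad \lambda(s)=\int_{s-c}^{s}\varphi(v)\,dv\;.
\]
We use the rank function
\[
\rk(z)=\#\{i:X_i<z\}-n\one_{z\leq0}+n\one_{z>1}\;.
\]
The last two terms are public. They amount to placing $n$ dummy points at each end of $[0,1]$.

\paragraph{Step 1: partition.}
Draw $U$ uniformly in $[0,1)$. The \emph{nodes} are the root $[-U,2-U)$ and the intervals $I=[I^-,I^+)$ obtained from it by repeated halving. Each node carries two numbers $a(I)$ and $b(I)$. At the root, they are $\rk(I^-)$ and $\rk(I^+)$. For a node $I$ with parent $P$,
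\begin{equation}\label{eq:ab}
a(I)=\max\{a(P)+\kappa,\ \rk(I^-)\}\;,\qquad b(I)=\min\{b(P)-\kappa,\ \rk(I^+)\}\;.
\end{equation}
The \emph{score} of $I$ is $s(I)=\gamma\,(b(I)-a(I))_+$. Starting from the root, split each node that is reached with probability $e^{-\lambda(s(I))}$, independently. The leaves form a partition into \emph{cells} $I_j=[z_{j-1},z_j)$, $1\leq j\leq K$.

\paragraph{Step 2: counting.}
Let $\ell=1+\lceil\log_2K\rceil$, and pad the list of cells with empty ones to length $2^{\ell-1}$. For each dyadic block of consecutive cells, add Laplace noise of scale $2\ell/(\eta\gamma)$ to the number of data points in it. Summing at most $\ell$ noisy blocks and the public terms gives an estimate $\hat S_j$ of $S_j=\rk(z_j)$.

\paragraph{Step 3: output.}
Write $\bar z$ for the projection of $z$ on $[0,1]$. For $1\leq k\leq n$, return
\[
\hat X_k=\bar z_{j(k)}\;,\qquad\text{where}\quad j(k)=\#\big\{1\leq j\leq K:\ (\hat S_{j-1}+\hat S_j)/2<k\big\}\;.
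\]

One can read $[a(I),b(I)]$ as the range of ranks still available in $I$. A split uses up $\kappa$ ranks at each end of this range and passes the others to the children. A central rank is therefore used only after all the ranks on one side of it, which is the source of the instance-wise accuracy. No rank is used twice, which is the source of privacy.

\begin{proposition}\label{prop:privacy}
TrimTree is $\epsilon$-DP. It performs $O(n(1+\epsilon)\Lambda/\eta^2)$ operations in expectation, where $\Lambda=\log\frac{(n+1)(1+\epsilon)}{\eta}$.
\end{proposition}

The proof is given in Appendix~\ref{pf:privacy}.

\subsection{Accuracy of TrimTree on constant data}

Suppose that all points equal $\theta$. The node of depth $d$ containing $\theta$ has score at least $\gamma n-cd$. A node of score $s$ fails to split with probability at most $ce^{-\eta(s-c)}$. The branch of $\theta$ thus typically reaches a depth close to $\gamma n/c=n\epsilon'/\log2$, where nodes have length about $e^{-n\epsilon'}$. Nodes of score zero split with probability $2^{-1-\eta}<1/2$, so the side branches die out.

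This probability is deliberately close to $1/2$. Without any data, a given node of depth $d$ is reached with probability close to $2^{-d}$. The $n$ points can then raise this probability to nearly one as long as $2^d$ is below about $e^{n\epsilon}$, which is all that \eqref{eq:dp} allows.

\subsection{General accuracy of TrimTree}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\geq1$, $\epsilon>0$, $\eta\in(0,1]$, $\beta\in(0,1)$, and
\[
L=\Lambda+\log\frac{12}{\beta}\;,\qquad R=3+\Big\lceil\frac{C\Lambda L}{\eta\epsilon}\Big\rceil\;.
\]
For every dataset $\X$, with probability at least $1-\beta$, the following hold for all $k\in\{1,\dots,n\}$ at once.
\begin{enumerate}
\item[(i)] $|\hat X_k-X_{(k)}|\leq2\,\Sm_k^{2\epsilon',R}(\X)$.
\item[(ii)] For every $\rho\in(0,1]$ and every integer $t\geq R+\frac{\log(1/\rho)}{2\epsilon'}$,
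\[
X_{(k-t)}-\rho\leq\hat X_k\leq X_{(k+t)}+\rho\;.
\]
\item[(iii)] If $R<k\leq n-R$, if $X_{(k-R)}=X_{(k+R)}$, and if this value occurs $N$ times in $\X$, then
\[
|\hat X_k-X_{(k)}|\leq e^{-\epsilon'(N-R)}\;.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{pf:main}. The algorithm depends on neither $\beta$ nor $\rho$. Part (i) is also informative for peaks without any ties.

\begin{example}
Fix $\epsilon$ and $\beta$, take $\eta=1/10$, and let the points be equally spaced in an interval of length $\delta=e^{-n\epsilon/2}$ at an unknown position. Here $\log D\geq n\epsilon/2$, so the rank error bounds of \cite{KSS,Imola,DNRR} are at least of order $n$. For the median, the terms of $\Sm_k^{2\epsilon',R}$ whose window stays within $\{1,\dots,n\}$ are $O(R\delta/n)$. The others are $O(e^{-\epsilon'(n-2R)})=o(\delta/n)$. Part (i) therefore gives rank error $O(\log^2n)$.
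\end{example}

\begin{remark}\label{rem:few}
The proof uses Steps 2 and 3 only through the inequalities \eqref{eq:index}. If only $m$ ranks are wanted, each $j(k)$ can instead be drawn by an exponential mechanism on $\{0,\dots,K\}$ with budget $\eta\gamma/m$. The product $\Lambda L$ in $R$ then becomes $mL$; see the end of Appendix~\ref{pf:main}. On well-spaced data, the rank errors of \cite{KSS,Imola} can still be smaller than $R$, and we claim no improvement in that regime.
\end{remark}

We now turn to statistical quantiles. Write $\hat q_n(p)=\hat X_{\lceil np\rceil}$, and extend $F^{-1}$ by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$.

\begin{theorem}\label{thm:stat}
Let the data be i.i.d.\ from an arbitrary distribution on $[0,1]$. With probability at least $1-2\beta$, for all $p\in(0,1)$ and all $\rho\in(0,1]$,
\begin{equation}\label{eq:band}
F^{-1}(p-\Delta)-\rho\leq\hat q_n(p)\leq F^{-1}(p+\Delta)+\rho\;,\qquad
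\Delta=\sqrt{\frac{\log(2/\beta)}{2n}}+\frac{R+2}{n}+\frac{\log(1/\rho)}{2n\epsilon'}\;.
\end{equation}
Moreover, for fixed $\epsilon$ and $\eta=1/\log n$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] Almost surely, $\hat q_n(p)\to F^{-1}(p)$ at every continuity point $p$ of $F^{-1}$, and $\hat q_n(p-n^{-1/3})\to F^{-1}(p)$ at every $p\in(0,1)$.
\item[(b)] If $\theta$ is an atom of mass $w$ and $F(\theta^-)<p<F(\theta)$, then almost surely
\[
\limsup_{n}\frac1n\log|\hat q_n(p)-\theta|\leq-\epsilon w\;.
\]
\item[(c)] Let $v_n\geq1$ satisfy $\log v_n=o(\sqrt n)$. If $v_n(X_{(\lceil np\rceil)}-F^{-1}(p))$ converges in law, then $v_n(\hat q_n(p)-F^{-1}(p))$ converges to the same limit.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{pf:stat}. The shift in (a) is a classical device for non-unique quantiles \cite{FT}. By (c), the estimator is asymptotically normal, with the non-private variance, wherever $F$ has a positive derivative. The exponential precision at atoms thus costs nothing to first order at the regular quantiles.

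\begin{remark}
Parts (a)--(c) extend to every distribution on $\mathbb{R}$. Run TrimTree on the points $\psi(X_i)$, where $\psi(x)=\frac12+\frac1\pi\arctan x$, and apply $\psi^{-1}$ to the output. The proofs carry over because $\psi^{-1}$ is increasing and locally Lipschitz on $(0,1)$.
\end{remark}

\subsection{Optimality of TrimTree}

The following bounds are instances of the packing method \cite{HT}.

\begin{theorem}\label{thm:lower}
All the estimators below are arbitrary $\epsilon$-DP algorithms.
\begin{enumerate}
\item[(a)] Let $T$ be real-valued. For every $\X$, every $k$ and every integer $0\leq t\leq\min(k-1,n-k)$, there is a dataset $\Y$ with $\omega_k(\Y,\cdot)\leq\omega_k(\X,\cdot)$ such that, with probability at least $1/2$,
\[
|T(\Y)-Y_{(k)}|\geq\frac{e^{-\epsilon}}{4}\,e^{-2\epsilon t}\,\omega_k(\X,1+t)\;.
\]
\item[(b)] Let $(T_n)$ be real-valued, let $\mu$ be a distribution on $[0,1]$, and let $w\in(0,1]$. For Lebesgue-almost every $\theta\in[0,1]$, if the data are i.i.d.\ from $(1-w)\mu+w\delta_\theta$, then almost surely
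\[
\liminf_n\frac1n\log|T_n-\theta|\geq-\epsilon w\;.
\]
\item[(c)] Let $1\leq N\leq n/2$ and $t\geq0$ be integers. Suppose that on every dataset, with probability at least $1/2$, the output $(T_1,\dots,T_n)$ has both of the following properties:
\begin{itemize}
\item $X_{(k-t)}-\frac1{8n}\leq T_k\leq X_{(k+t)}+\frac1{8n}$ for all $k$;
\item if the $N$ largest points are equal, then $T_{n-\lfloor N/2\rfloor}$ is within $\rho$ of their value.
\end{itemize}
Then $\rho\geq2^{\lfloor N/(2t+1)\rfloor-4}e^{-\epsilon N}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{pf:lower}.

Part (a) gives the sense in which TrimTree is instance-optimal. Consider an estimator built for one rank $k$, which only has to work on datasets at least as concentrated as $\X$ around that rank. Maximizing over $t$ shows that its error is at least $\frac14e^{-\epsilon}\Sm_k^{2\epsilon,1}(\X)$ for the median of an odd sample. The same holds for every rank, with $\frac1{16}$ in place of $\frac14$, if $\X\subset[\frac14,\frac34]$, since the last admissible window then has width at least $\frac14$. Theorem~\ref{thm:main}(i) matches this for all $k$ and $\X$ together, up to replacing $(\epsilon,1)$ by $(\epsilon',R)$.

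Part (b) shows that the exponent of Theorem~\ref{thm:stat}(b) is exact. Part (c) explains the factor $1/\eta$ in $R$: if $\rho\leq e^{-(1-\eta)\epsilon N}$ and $\eta\epsilon N\geq1$, it forces $2t+1\geq1/(7\eta\epsilon)$.

\begin{remark}
The two logarithms in $R$ are also needed in Theorem~\ref{thm:main}(ii). For $\epsilon\leq1$ and $n\epsilon$ large, every $\epsilon$-DP release of the prefix sums of $n$ bits has worst-case expected maximal error $\Omega(\log^2(n\epsilon)/\epsilon)$ \cite[Theorem~1]{HL}; see also \cite{BDL}. Encode the $i$-th bit as the point $i/(n+1)$ if it is one, and as the point $1$ otherwise. If (ii) holds with $\rho=1/(8n)$, then $\#\{k:\hat X_k\leq(i+\frac12)/(n+1)\}$ is within $t$ of the $i$-th prefix sum. For $\beta=1/n$ and fixed $\epsilon\leq1$ and $\eta$, the order $\log^2n$ of $R$ is therefore optimal.
\end{remark}

\section{Conclusion}

Under pure differential privacy, all quantiles can be released together with the instance-wise accuracy available for a single one, up to a vanishing fraction of the budget and polylogarithmically many ranks. This turns the consistency theorem of \cite{L} into a distribution-free statement with the exact exponent at atoms. The smoothed inverse sensitivity mechanism can be sampled in polynomial time, but it does not reach this exponent.

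We have not optimized the constant $C$ and report no experiments. The best joint dependence of $R$ on $\eta$ and on the number of requested quantiles remains open.

\appendix

\section{Sampling from the smoothed inverse sensitivity mechanism}\label{app:sampling}

We prove Corollary~\ref{cor:sampling}, using the decomposition into blocks of \cite{GJK,L}. The points $X_i\pm\rho$ cut $(0,1)$ into at most $2n+1$ open intervals $C_1<C_2<\cdots$. The integers $A_j$ and $B_j$ depend only on the interval containing $q_j$. The density is therefore constant on the set of $\q\in O$ with $r_i$ coordinates in $C_i$ for each $i$. This block has volume $\prod_i|C_i|^{r_i}/r_i!$.

Consider states $(j,i,r,h)$. Such a state means that $j$ coordinates have been placed, that the current interval is $C_i$ and holds $r$ of them, and that $h_j=h\in\{-n,\dots,n\}$. The initial state is $(0,1,0,0)$. A state with $j<m$ has at most two outgoing edges.
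\begin{itemize}
\item An edge of weight $1$ leads to $(j,i+1,0,h)$, if $C_{i+1}$ exists.
\item Compute $A_{j+1}$ and $B_{j+1}$ for $q_{j+1}\in C_i$, and let $g=\max(h,A_{j+1})$. An edge of weight $\frac{|C_i|}{r+1}e^{-\epsilon(g-B_{j+1})_+/2}$ leads to $(j+1,i,r+1,\min(g,B_{j+1}))$.
\end{itemize}
States with $j=m$ are terminal and have weight $e^{-\epsilon h_+/2}$.

Paths to terminal states correspond bijectively to blocks. By Theorem~\ref{thm:IS}, the weight of a path is the integral of $e^{\epsilon u^\rho_{\mathrm{IS}}/2}$ over its block. The graph is acyclic and has size $O(m^2n^2)$. A backward pass computes the total weight from each state, and a forward pass draws a path proportionally to its weight. It remains to draw $r_i$ uniform points in each $C_i$ and to sort them. \qed

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:IS}}\label{pf:IS}

Put $q_j^\pm=q_j\pm\rho$ for $1\leq j\leq m$, and
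\[
q_0^-=-\infty\;,\quad q_{m+1}^+=+\infty\;,\quad k_0=0\;,\quad k_{m+1}=n+1\;,\quad A_0=B_0=0\;.
\]
For a rank $r\in\{1,\dots,n\}$, let $i(r)=\max\{i:k_i\leq r\}$, $j(r)=\min\{j:k_j\geq r\}$ and $D_r=[q^-_{i(r)},q^+_{j(r)}]$. Each $D_r$ meets $[0,1]$, and both of its endpoints are nondecreasing in $r$.

We have $\|\mathcal{Q}(\Y)-\q\|_\infty\leq\rho$ if and only if $Y_{(r)}\in D_r$ for all $r$. By monotonicity of the endpoints, this holds if and only if the points of $\Y$ can be assigned bijectively to intervals $D_r$ containing them. So $-u^\rho_{\mathrm{IS}}$ is $n$ minus the size of a maximum matching between the points of $\X$ and the intervals $D_r$. The deficiency form of Hall's theorem gives
\begin{equation}\label{eq:hall}
-u^\rho_{\mathrm{IS}}(\X,\q)=\max_{Z\subseteq\{1,\dots,n\}}\Big(|Z|-\#\Big\{i:X_i\in\bigcup_{r\in Z}D_r\Big\}\Big)\;.
\end{equation}

Call \emph{chain} a possibly empty sequence $0\leq i_1\leq j_1<i_2\leq j_2<\dots\leq m+1$ of pairs, and call $\sum_l(A_{i_l}-B_{j_l})$ its value. The pairs $(0,0)$ and $(m+1,m+1)$ contribute zero and can be ignored. For any other pair $i\leq j$, the quantity $A_i-B_j$ is the number of ranks in $[k_i,k_j]$ minus the number of data points in $[q_i^-,q_j^+]$.

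We claim that \eqref{eq:hall} equals the largest value of a chain. Given a chain, let $Z$ be the set of ranks in the disjoint intervals $[k_{i_l},k_{j_l}]$. Then $\bigcup_{r\in Z}D_r\subseteq\bigcup_l[q^-_{i_l},q^+_{j_l}]$, so the term of $Z$ in \eqref{eq:hall} is at least the value of the chain.

Conversely, fix $Z$. Take a connected component of $\bigcup_{r\in Z}D_r$, and let $r\leq r'$ be the extreme elements of $Z$ contributing to it. The component is $[q^-_{i(r)},q^+_{j(r')}]$, and all contributing ranks lie in $[k_{i(r)},k_{j(r')}]$. Since $q_j^+<q_i^-$ implies $j<i$, the pairs $(i(r),j(r'))$ of successive components form a chain. Its value is at least the term of $Z$. This proves the claim.

Let $V_j$ be the largest value of a chain with indices at most $j$, with $V_{-1}=0$, and let $W_j=\max_{0\leq i\leq j}(V_{i-1}+A_i)$. Then $V_0=W_0=0$ and
\[
W_j=\max(W_{j-1},V_{j-1}+A_j)\;,\qquad V_j=\max(V_{j-1},W_j-B_j)\;.
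\]
By induction, $W_j-V_j=h_j$ and $V_j-V_{j-1}=(\max(h_{j-1},A_j)-B_j)_+$. Summing over $j$ gives the formula. \qed

\subsection{Proof of Proposition~\ref{prop:failure}}\label{pf:failure}

We have $F(\theta_j^-)=p_j-w/2$ and $F(\theta_j)=p_j+w/2$. Given the data and the jitter, the output has density proportional to $e^{\epsilon u/2}$, with $u\leq0$. Let $\delta=e^{-n\tau}$. By passing to subsequences, it suffices to treat two cases.

\emph{Case $\alpha_n\leq1/n$.} Consider the box $\prod_j[\theta_j+2/n,\theta_j+3/n]$, of volume $n^{-m}$. Uniformly on it, the number of points below $q_j$, jittered or not, is $n(p_j+w/2)+o_{\P}(n)$. Hence $-u_{\mathrm{JE}}=nw/2+o_{\P}(n)$ on the box. Theorem~\ref{thm:IS} gives the same estimate for $-u^0_{\mathrm{IS}}$, and smoothing can only increase the utility. The conditional probability of $\|\hat\q-\boldsymbol\theta\|_\infty\leq\delta$ is thus at most $(2n\delta)^me^{n\epsilon w/4+o_{\P}(n)}$, which tends to $0$ in probability.

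\emph{Case $\alpha_n>1/n$.} With probability tending to one, $u$ is constant on $\{\|\q-\boldsymbol\theta\|_\infty\leq n^{-3}\}$. For HSJointExp, the jittered law has density at most $n/2$, so the expected number of points within $n^{-3}$ of some $\theta_j$ is at most $m/n$. For smoothed inverse sensitivity, $\mathcal{Q}(\X)=\boldsymbol\theta$ with probability tending to one, and then $u=0$ on this set for large $n$. In both cases the conditional probability is at most $(n^3\delta)^m\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:privacy}}\label{pf:privacy}

We fix $U$ throughout. Scores are defined on all nodes, whether they are reached or not. Unrolling \eqref{eq:ab} gives
\begin{equation}\label{eq:unrolled}
a(I)=\max_{J\supseteq I}\Big\{\rk(J^-)+\frac{\log(|J|/|I|)}{2\epsilon'}\Big\}\;,\qquad
b(I)=\min_{J\supseteq I}\Big\{\rk(J^+)-\frac{\log(|J|/|I|)}{2\epsilon'}\Big\}\;,
\end{equation}
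where $J$ ranges over $I$ and its ancestors.

\begin{lemma}\label{lem:conservation}
If $I'$ and $I''$ are the children of $I$, then
\begin{equation}\label{eq:conservation}
s(I')+s(I'')=(s(I)-c)_+\;.
\end{equation}
At most $3n\gamma/c$ nodes have score at least $c$, and at most $H=1+9n\epsilon$ have positive score.
\end{lemma}

\begin{proof}
Let $z$ be the midpoint of $I$, $A=a(I)+\kappa$ and $B=b(I)-\kappa$. Since $a(I)\geq\rk(I^-)$ and $b(I)\leq\rk(I^+)$, the children carry the pairs $(A,\min(B,\rk(z)))$ and $(\max(A,\rk(z)),B)$. Their scores add up to $\gamma(B-A)_+=(s(I)-c)_+$.

Summing \eqref{eq:conservation} level by level shows that $\sum_I\min(s(I),c)$ is at most the score $3n\gamma$ of the root. This gives the first count. A node of positive score is the root or a child of a node of score larger than $c$, and $6\gamma/c\leq9\epsilon$.
\end{proof}

\begin{lemma}\label{lem:size}
For every integer $M\geq8H/\eta$, Step 1 creates more than $M$ nodes with probability at most $e^{-\eta^2M/32}$.
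\end{lemma}

\begin{proof}
Examine the nodes breadth first, using a fresh uniform variable for each. If more than $M$ nodes are created, then at least $M/2$ of the first $M$ are split. At least $M/2-H\geq M(\frac12-\frac\eta8)$ of these have score zero. A node of score zero is split when its uniform variable is below $e^{-c}=2^{-1-\eta}\leq\frac12-\frac\eta4$. Hoeffding's inequality for the first $M$ uniform variables gives the bound.
\end{proof}

In particular, the tree is almost surely finite. After sorting the data, each node costs one binary search, and Steps 2 and 3 cost $O(n+K\log K)$. Lemma~\ref{lem:size} then gives the running time.

\begin{lemma}\label{lem:range}
Step 1 is $(1+\eta)\gamma$-DP.
\end{lemma}

\begin{proof}
Fix $X_1,\dots,X_{n-1}$ and give the last point $x$ a weight $\tau\in[0,1]$. That is, replace $\rk$ by
\[
\rk_\tau(z)=\#\{i<n:X_i<z\}+\tau\one_{x<z}-n\one_{z\leq0}+n\one_{z>1}\;.
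\]
Identities \eqref{eq:unrolled} and \eqref{eq:conservation} remain valid. For a finite tree $\mathcal{T}$, let
\[
f_x(\tau)=-\sum_{I\text{ internal}}\lambda(s(I))+\sum_{I\text{ leaf}}\log\big(1-e^{-\lambda(s(I))}\big)\;.
\]
Then $f_x(1)$ is the log-probability of $\mathcal{T}$ when the last point is $x$, and $f_x(0)$ does not depend on $x$. It suffices to prove that
\begin{equation}\label{eq:range}
-\eta\gamma\leq f_x(1)-f_x(0)\leq\gamma\;,
\end{equation}
since this gives $|f_x(1)-f_{x'}(1)|\leq(1+\eta)\gamma$ for all $x,x'$.

On the nodes of $\mathcal{T}$, the functions $a$, $b$ and $s$ are continuous and piecewise affine in $\tau$. Fix $\tau\in(0,1)$ outside their finitely many breakpoints, and denote derivatives by dots. By \eqref{eq:unrolled}, $\dot a(I)$ and $\dot b(I)$ belong to $\{0,1\}$. If $\dot a(I)=1$, then $x<I^-$, so $x<J^+$ for every $J\supseteq I$, and $\dot b(I)=1$. Hence $\dot s(I)\in\{0,\gamma\}$. Moreover $\dot s(I)=\gamma$ forces $s(I)>0$, because scores are nonnegative.

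By \eqref{eq:conservation}, $\dot s(I')+\dot s(I'')\leq\dot s(I)$ at each internal node. The nodes of $\mathcal{T}$ with $\dot s=\gamma$ therefore form a single path from the root. Their scores $s_0,s_1,\dots$ are positive, so $s_{i+1}\leq s_i-c$, and the intervals $(s_i-c,s_i]$ are disjoint.

The internal nodes of this path contribute $\gamma\sum_i(\varphi(s_i-c)-\varphi(s_i))$ to $\dot f_x$. This lies in $[0,\gamma]$, because $\varphi$ is nonincreasing with values in $[0,1]$. The path contains at most one leaf, which contributes $\gamma\lambda'/(e^\lambda-1)$. Since $0\leq-\varphi'\leq\eta\varphi$ almost everywhere,
\[
0\leq-\lambda'\leq\eta\lambda\leq\eta(e^\lambda-1)\;,
\]
so this contribution lies in $[-\eta\gamma,0]$. Integrating over $\tau$ proves \eqref{eq:range}.
\end{proof}

Given the partition, replacing one point changes the vector of block counts by at most $2\ell$ in $\ell_1$ norm. Step 2 is thus $\eta\gamma$-DP, and Step 3 is post-processing. The total budget is $(1+2\eta)\gamma=\epsilon$. \qed

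\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

If $R\geq n$, then (i) and (ii) are trivial and (iii) is empty. We assume $R<n$. Taking $C\geq2$, this implies $\log(1/\beta)\leq n\epsilon$. Write $\omega(t)=\omega_k(\X,t)$ and $V=(c+L/\eta)/\gamma$.

\begin{lemma}\label{lem:events}
There is a deterministic integer $1\leq E\leq1+O(\Lambda L/(\eta\epsilon))$ such that the following hold together with probability at least $1-\beta$.
\begin{enumerate}
\item[(E1)] If $z\in(0,1]$ is an endpoint of a node $J$, then $|J|\leq e^L\big(X_{(\rk(z)+1)}-X_{(\rk(z))}\big)$.
\item[(E2)] Every cell $I$ satisfies $b(I)-a(I)\leq V$.
\item[(E3)] $|\hat S_j-S_j|\leq E$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $z\in(0,1]$ lies in the gap $(X_{(i)},X_{(i+1)}]$ with $i=\rk(z)\in\{0,\dots,n\}$. Fix a gap of length $g>0$, and let $g'$ be the smallest power of $2$ larger than $e^Lg$. The root has no endpoint in $(0,1]$. So if (E1) fails in this gap, then $g'\leq1$ and the grid $-U+g'\mathbb{Z}$ meets the gap. This has probability at most $g/g'<e^{-L}$. Hence (E1) fails with probability at most $(n+1)e^{-L}\leq\beta/4$.

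Given $U$, a node of score at least $c+L/\eta$ becomes a leaf with probability at most $\lambda(s)\leq ce^{-L}$. By Lemma~\ref{lem:conservation}, (E2) fails with probability at most $3n\gamma e^{-L}\leq\beta/4$.

By Lemma~\ref{lem:size}, $K\leq K_0=\lceil8H/\eta+32\eta^{-2}\log(4/\beta)\rceil$ except with probability $\beta/4$. Since $\log(1/\beta)\leq n\epsilon$, we have $\ell_0=1+\lceil\log_2K_0\rceil=O(\Lambda)$. A Laplace variable $Z$ of scale $1$ satisfies $\mathbb{E}e^{Z/2}=4/3$. Given a partition with $K\leq K_0$, Chernoff's bound yields
\[
\P(|\hat S_j-S_j|>E)\leq2(4/3)^{\ell_0}e^{-E\eta\gamma/(4\ell_0)}\;.
\]
For $E=\big\lceil\frac{4\ell_0}{\eta\gamma}(\ell_0+\log(8K_0/\beta))\big\rceil$, the sum over $1\leq j\leq K$ is at most $\beta/4$. Finally, $\hat S_0=S_0$.
\end{proof}

We work on these events, and the rest of the argument is deterministic. Since $\gamma\geq\epsilon/3$, $\epsilon'\geq\epsilon/6$ and $\Lambda\geq\log2$, we can choose $C$ so that
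\begin{equation}\label{eq:R}
R\geq V+3E+L/\epsilon'\;.
\end{equation}
For every real $z$ and every integer $i$, the definition of $\rk$ gives
\begin{equation}\label{eq:rank}
\rk(z)<i\ \Longrightarrow\ \bar z\leq X_{(i)}\;,\qquad \rk(z)\geq i\ \Longrightarrow\ \bar z\geq X_{(i)}\;.
\end{equation}
By \eqref{eq:unrolled}, the monotonicity of $\rk$ and (E2), every cell $I$ satisfies
\begin{equation}\label{eq:load}
\rk(I^+)-\rk(I^-)\leq V+\frac{\log(2/|I|)}{\epsilon'}\;.
\end{equation}

\paragraph{Locating the output.}
Fix $k$ and let $j=j(k)$. The sequence $M_i=(S_{i-1}+S_i)/2$, $1\leq i\leq K$, is nondecreasing. Extend it by $M_0=-\infty$ and $M_{K+1}=+\infty$. By (E3), at least $j$ of the values $M_1,\dots,M_K$ are smaller than $k+E$, and at least $K-j$ of them are at least $k-E$. Therefore
\begin{equation}\label{eq:index}
M_j<k+E\qquad\text{and}\qquad M_{j+1}\geq k-E\;.
\end{equation}
Let $I=I_j$ if $S_j\geq k$, and $I=I_{j+1}$ otherwise. This cell exists because $S_0=-n$ and $S_K=2n$. It has $z_j$ as an endpoint, and \eqref{eq:index} gives
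\begin{equation}\label{eq:cell}
\rk(I^-)<k+E\;,\qquad \rk(I^+)\geq k-E\;.
\end{equation}
With \eqref{eq:rank}, this yields
\begin{equation}\label{eq:error}
|\hat X_k-X_{(k)}|\leq\omega(E)+|I|\;.
\end{equation}

\paragraph{Proof of (i).}
Let $J_1$ and $J_2$ attain the maximum and the minimum in \eqref{eq:unrolled} for this cell. Put
\[
t_1=k+E-\rk(J_1^-)\;,\qquad t_2=\rk(J_2^+)-k+E\;,\qquad y_i=\big(\log(|J_i|/|I|)-L\big)_+\;.
\]
By \eqref{eq:cell}, $t_1\geq1$ and $t_2\geq0$. By (E2) and \eqref{eq:R},
\begin{equation}\label{eq:two}
\Big(t_1-\frac{y_1}{2\epsilon'}\Big)+\Big(t_2-\frac{y_2}{2\epsilon'}\Big)\leq V+2E+\frac{L}{\epsilon'}\leq R-E\;.
\end{equation}
We also claim that
\begin{equation}\label{eq:ancestor}
|J_i|\leq e^L\,\omega(t_i+E)\qquad(i=1,2)\;.
\end{equation}
Let $z$ be the endpoint used to define $t_i$. If $z\in(0,1]$, then both $\rk(z)$ and $\rk(z)+1$ are within $t_i+E$ of $k$, and (E1) applies. Otherwise, \eqref{eq:cell} and $E<n$ leave only the cases $J_1^-\leq0$ and $J_2^+>1$. Then $t_i\geq n$, so $\omega(t_i+E)=1$, while $|J_i|\leq2\leq e^L$.

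Suppose first that $y_1=y_2=0$. Then $t_1,t_2\leq R-E$, so $\rk(I^-)\geq k-R$ and $\rk(I^+)<k+R$. By \eqref{eq:rank}, $\hat X_k$ lies in $[X_{(k-R)},X_{(k+R)}]$, and the error is at most $\omega(R)$.

Otherwise, remove from \eqref{eq:two} any bracket with $y_i=0$; such a bracket is nonnegative. Since $R-E\geq0$, some remaining index $i$ satisfies $t_i-y_i/(2\epsilon')\leq R-E$, and it has $y_i>0$. Let $t=(t_i+E-R)_+$, so that $y_i\geq2\epsilon't$. By \eqref{eq:ancestor},
\[
|I|=e^{-y_i-L}|J_i|\leq e^{-y_i}\omega(t_i+E)\leq e^{-2\epsilon't}\omega(R+t)\leq\Sm_k^{2\epsilon',R}(\X)\;.
\]
As $\omega(E)\leq\omega(R)\leq\Sm_k^{2\epsilon',R}(\X)$, inequality \eqref{eq:error} proves (i).

\paragraph{Proof of (ii).}
By \eqref{eq:load} and \eqref{eq:R}, every cell with $|I_i|>\rho$ satisfies $E+(S_i-S_{i-1})/2\leq t$.

The upper bound is trivial if $j=0$, so let $j\geq1$. If $|I_j|\leq\rho$, then $S_{j-1}\leq M_j<k+t$, and $\bar z_j\leq\bar z_{j-1}+\rho\leq X_{(k+t)}+\rho$. If $|I_j|>\rho$, then $S_j=M_j+(S_j-S_{j-1})/2<k+t$, and $\bar z_j\leq X_{(k+t)}$.

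The lower bound is trivial if $j=K$, so let $j<K$. If $|I_{j+1}|\leq\rho$, then $S_{j+1}\geq M_{j+1}\geq k-t$, and $\bar z_j\geq\bar z_{j+1}-\rho\geq X_{(k-t)}-\rho$. If $|I_{j+1}|>\rho$, then $S_j=M_{j+1}-(S_{j+1}-S_j)/2\geq k-t$, and $\bar z_j\geq X_{(k-t)}$.

\paragraph{Proof of (iii).}
Let $\theta=X_{(k)}$. We have $\rk(z)\geq k+R$ for $z>\theta$, and $\rk(z)<k-R$ for $z\leq\theta$. By \eqref{eq:cell}, it follows that $\theta\in I$. The left side of \eqref{eq:load} is then at least $N$, and
\[
|\hat X_k-\theta|\leq|I|\leq2e^{-\epsilon'(N-V)}\leq e^{-\epsilon'(N-R)}\;.
\]
This completes the proof of the theorem. \qed

For Remark~\ref{rem:few}, use the utility $-\max(M_j-k,\,k-M_{j+1})$ on $j\in\{0,\dots,K\}$. It has sensitivity at most $1$ and a nonnegative maximum. When $K\leq K_0$, the $m$ exponential mechanisms all have utility at least $-\frac{2m}{\eta\gamma}\log(4m(K_0+1)/\beta)$, except with probability $\beta/4$. This gives \eqref{eq:index} with $E\leq1+O(mL/(\eta\epsilon))$.

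\subsection{Proof of Theorem~\ref{thm:stat}}\label{pf:stat}

Write $X_i=F^{-1}(\xi_i)$ with $\xi_i$ i.i.d.\ uniform on $(0,1)$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives $\max_i|\xi_{(i)}-i/n|\leq\sqrt{\log(2/\beta)/(2n)}$ with probability at least $1-\beta$. Apply Theorem~\ref{thm:main}(ii) with $k=\lceil np\rceil$ and $t=R+\lceil\log(1/\rho)/(2\epsilon')\rceil$. This gives \eqref{eq:band}. The cases $k+t>n$ and $k-t\leq0$ are covered because then $p+\Delta\geq1$ and $p-\Delta\leq0$, respectively.

Now take $\eta=1/\log n$ and $\beta=n^{-2}$, so that $R=O(\log^3n)$ and $\epsilon'\to\epsilon$. By the Borel--Cantelli lemma, almost surely, \eqref{eq:band} and the conclusions of Theorem~\ref{thm:main} hold for all large $n$.

(a) For $\rho=1/n$ we have $\Delta=o(n^{-1/3})$, which gives the first claim. For large $n$, the value $\hat q_n(p-n^{-1/3})$ lies between $F^{-1}(p-2n^{-1/3})-1/n$ and $F^{-1}(p)+1/n$. The second claim follows from the left-continuity of $F^{-1}$.

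(b) By the strong law of large numbers, $\theta$ occurs $nw+o(n)$ times, and $X_{(k-R)}=X_{(k+R)}=\theta$ for large $n$. Apply Theorem~\ref{thm:main}(iii).

(c) Take $\rho=1/(nv_n)$, so that $t=o(\sqrt n)$ and $v_n\rho\to0$. Since $\P(X_{(i)}\leq x)=\P(\mathrm{Bin}(n,F(x))\geq i)$, Stirling's formula gives
\[
\sup_x\big|\P(X_{(k\pm t)}\leq x)-\P(X_{(k)}\leq x)\big|\leq t\max_{|i-k|\leq t}\binom ni\Big(\frac in\Big)^i\Big(1-\frac in\Big)^{n-i}=O\Big(\frac{t}{\sqrt n}\Big)\;.
\]
Both sequences $v_n(X_{(k\pm t)}\pm\rho-F^{-1}(p))$ therefore have the given limit law. With probability tending to one, $v_n(\hat q_n(p)-F^{-1}(p))$ lies between them. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We use three times the fact that, for any real $T$, the set $\{\theta:|T-\theta|\leq\rho\}$ has Lebesgue measure $2\rho$.

(a) Let $\omega=\omega_k(\X,t+1)$, which we may assume positive, and let $\rho=\frac14e^{-\epsilon(2t+1)}\omega$. For $\theta\in[X_{(k-t-1)},X_{(k+t+1)}]$, obtain $\Y^\theta$ by moving the points of ranks $k-t,\dots,k+t$ to $\theta$. Then $Y^\theta_{(k)}=\theta$. Also, $\omega_k(\Y^\theta,t')$ is zero for $t'\leq t$ and equals $\omega_k(\X,t')$ for $t'>t$. By \eqref{eq:dp},
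\[
\frac1\omega\int\P(|T(\Y^\theta)-\theta|\leq\rho)\,d\theta\leq\frac{e^{\epsilon(2t+1)}}{\omega}\int\P(|T(\X)-\theta|\leq\rho)\,d\theta\leq\frac12\;.
\]
Some $\theta$ therefore gives the required dataset.

(b) Write $\P_\theta$ and $\P_\mu$ for sampling from the mixture and from $\mu$. A sample from the mixture is obtained from a sample from $\mu$ by replacing $\mathrm{Bin}(n,w)$ points with $\theta$. Let $N=nw+n^{2/3}$ and $\rho_n=n^{-2}e^{-\epsilon N}$. By Hoeffding's inequality and \eqref{eq:dp},
\[
\P_\theta(|T_n-\theta|\leq\rho_n)\leq e^{-2n^{1/3}}+e^{\epsilon N}\,\P_\mu(|T_n-\theta|\leq\rho_n)\;.
\]
The integral over $\theta\in[0,1]$ is at most $e^{-2n^{1/3}}+2n^{-2}$, which is summable in $n$. Hence $\sum_n\P_\theta(|T_n-\theta|\leq\rho_n)<\infty$ for almost every $\theta$, and the Borel--Cantelli lemma concludes.

(c) Let $g=2t+1$ and $J=\lfloor N/g\rfloor$. Let $\X$ consist of $2J$ groups of $g$ points, placed at $i/(2n)$ for $1\leq i\leq2J$, and of $n-2Jg$ zeros. All these points lie in $[0,\frac12]$. Arrange the groups in $J$ consecutive pairs.

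For $v\in\{0,1\}^J$ and $\theta\in[\frac34,1]$, build $\Y^{v,\theta}$ by moving to $\theta$ one group of each pair, chosen according to $v$, together with $N-Jg$ zeros. There are enough zeros because $n\geq N+Jg$. Exactly $N$ points are moved, and they become the $N$ largest.

The remaining group of the $i$-th pair occupies $2t+1$ ranks that do not depend on $(v,\theta)$. Under the first property, the estimate at their central rank is within $1/(8n)$ of this group, and so determines $v_i$. There are thus disjoint sets of outputs $\mathcal{D}_v$, independent of $\theta$, such that the event
\[
\mathcal{G}_{v,\theta}=\big\{T\in\mathcal{D}_v,\ |T_{n-\lfloor N/2\rfloor}-\theta|\leq\rho\big\}
\]
has probability at least $\frac12$ on the input $\Y^{v,\theta}$. By \eqref{eq:dp}, it has probability at least $\frac12e^{-\epsilon N}$ on the input $\X$. Summing over $v$ and integrating over $\theta$ gives $2^J\cdot\frac14\cdot\frac12e^{-\epsilon N}\leq2\rho$. \qed

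\end{document}
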